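# Half a Dimension: Minimax Regret for Shortest Paths in Continuous Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax regret of online shortest path learning in $\mathbb R^d$ is determined up to logarithmic factors. In each of $K$ episodes a learner receives a start and a goal, travels between them along a curve of its choice, and observes the unknown cost along that curve in white noise. For Lipschitz costs, discretizing the problem gives regret $K^{(d+1)/(d+2)}$, the rate of a $d$-dimensional bandit. We show that the optimal rate is $K^{(2d+1)/(2d+3)}$, the rate of a bandit in dimension $d-\frac12$. More generally, for Hölder costs of any order $s\ge1$ the minimax regret is $K^{(D+1)/(D+2)}$, where $D=\frac{d-1}{s}+\left(\frac1s-\frac12\right)_+$. The upper bound rests on an entropy estimate for nearly optimal paths that requires neither uniqueness nor stability of geodesics. The lower bound for $s<2$ uses a packing of thin two-lane highways in many directions. On a fixed task with a stable geodesic and $s\ge 2$, the same learner has regret $\sqrt K$ up to logarithmic factors, in every dimension.

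## 1 Introduction

Learning to reach a goal cheaply in an unknown environment is a basic problem in bandit theory and reinforcement learning. On finite graphs it is well understood, both as online routing [5, 13, 15] and as the stochastic shortest path problem [11]. In many applications, however, the graph only approximates a continuous terrain, and the object of interest is a curve minimizing a line integral [24]. The size of the graph is then a tuning parameter, and regret bounds for graphs do not identify the difficulty of the underlying problem. To our knowledge, the minimax regret of the continuous problem has remained open, even for Lipschitz costs in the plane.

### 1.1 Online Shortest Paths in the Continuum

Throughout, $d\ge2$ and $s\ge1$. A *path* is a rectifiable curve $\gamma:[0,|\gamma|]\to\mathbb R^d$, parametrized by arc length unless stated otherwise. We write $F[\gamma]$ for the integral of a function $F$ along $\gamma$ with respect to arc length.

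**Definition 1.1.** Let $q=\lceil s\rceil-1$. The class $\mathcal C(s,L)$ consists of the functions $c:\mathbb R^d\to[1,L]$ whose partial derivatives of order at most $q$ are bounded by $L$, and whose partial derivatives of order $q$ are $(s-q)$-Hölder with constant $L$. Let $\mathscr D_c(x,y)$ be the infimum of $c[\gamma]$ over paths from $x$ to $y$. The *excess* of such a path is
$$\operatorname{exc}(\gamma)=c[\gamma]-\mathscr D_c(x,y).$$

The case $s=1$ is that of Lipschitz costs. If $1/c$ is the speed of a vehicle, then $c[\gamma]$ is its travel time.

**Definition 1.2.** Fix $c\in\mathcal C(s,L)$ and a sequence of *tasks* $(x_k,y_k)_{k\le K}$, which are pairs of points in the closed unit ball. In episode $k$ the learner is shown $(x_k,y_k)$, chooses a path $\gamma_k$ from $x_k$ to $y_k$, and observes
$$dY_k(u)=c(\gamma_k(u))\,du+dW_k(u),\qquad 0\le u\le|\gamma_k|,$$
where the $W_k$ are independent standard Brownian motions. The *regret* is $R_K=\sum_k\operatorname{exc}(\gamma_k)$. The *minimax regret* $\mathcal R_K$ is the infimum over learners of the supremum of $\mathbb E[R_K]$ over costs and task sequences. Learners know $d,s,L,K$ and may randomize.

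This is the continuum form of semi-bandit feedback: disjoint pieces of a path carry independent noise, with variance proportional to their length.

The natural benchmark is the bandit problem for an $s$-Hölder function of $d$ variables, whose minimax regret is $K^{(s+d)/(2s+d)}$ up to logarithms [8, 14, 16]. Cutting space into cubes and keeping a confidence interval for each cube leads to the same exponent here. Cellwise estimation also underlies the known guarantees for combinatorial bandits over metric spaces [18] and for reinforcement learning with Lipschitz or smooth models [17, 20]. Sublinear regret in continuous time is known under Gaussian process models [22].

Noise averages out along a path, and on a fixed graph this improves the asymptotic regret [12]. The difficulty is that the number of routes grows exponentially as the cubes shrink, and a union bound over routes cancels the gain. The regret therefore depends on how many routes are really in competition.

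Related geometry appears in offline problems. Distances of the form $\mathscr D_c$ are estimated from i.i.d. samples in [19, 21]. In particular, Taupin [21] approximates Lipschitz conformal metrics to accuracy $\varepsilon$ using edges of length $\sqrt\varepsilon$, and proves a lower bound of order $n^{-1/(d-1/2)}$ for estimating distances in an unknown domain from $n$ points. Thin strips are used to detect filaments in [3], and the detection of a path in a noisy lattice is studied in [2]. In these works the sampling locations do not depend on past observations, and no regret is incurred.

### 1.2 Summary of Contributions

We show that for every $L\ge L_0(d,s)$ and all large $K$,
$$K^{\frac{D+1}{D+2}}(\log K)^{-C}\ \le\ \mathcal R_K\ \le\ CK^{\frac{D+1}{D+2}}(\log K)^{5},\qquad D=\frac{d-1}{s}+\Big(\frac1s-\frac12\Big)_+ .\tag{1}$$
The exponent equals $\frac{2d+s}{2d+3s}$ for $1\le s\le2$ and $\frac{s+d-1}{2s+d-1}$ for $s\ge2$. It is always smaller than the cellwise exponent $\frac{s+d}{2s+d}$. For Lipschitz costs in the plane, it is $5/7$ rather than $3/4$.

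The intuition for $s=1$ is as follows. At accuracy $\varepsilon$, features of width $\varepsilon$ matter. A path can afford to tilt by an angle $\sqrt\varepsilon$, so it needs a distance $\sqrt\varepsilon$ to move sideways by one feature. The relevant cells are thus needles of width $\varepsilon$ and length $\sqrt\varepsilon$, and $\varepsilon^{-(d-1/2)}$ of them fill a cube.

The proof consists of three contributions. First, we bound the metric entropy of the nearly optimal paths of an arbitrary cost in $\mathcal C(s,L)$ (Theorem 2.5). We also show that a neighborhood of such a path can be explored at little extra cost.

Second, we construct a learner that attains the upper bound in (1) (Theorem 3.2). Without modification it achieves faster rates on a task with a stable geodesic (Corollary 3.3).

Third, we prove matching lower bounds against all learners. A single task suffices when $s\ge2$ (Theorem 4.1). When $s<2$, we fill space with highways in many directions and give each highway its own task (Theorem 4.4).

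### 1.3 Notation

Constants $C$ depend only on $d,s,L$ unless stated otherwise, and may change from line to line. We always take $K$ large in terms of these parameters. Table 1 lists the scales attached to an accuracy $\varepsilon\in[1/K,1]$. They satisfy $\varepsilon\le w\le h\le 1$, $m\ge1$ and $mh^{1-d}=\varepsilon^{-D}$.

| Notation | Definition |
|---|---|
| $\Lambda$ | $\log K$ |
| $\sigma$ | $\min\{s,2\}$ |
| $h$ | $\varepsilon^{1/s}$, the bandwidth |
| $w$ | $\varepsilon^{1/\sigma}$, the width that can be explored at cost $\varepsilon$ |
| $m$ | $\sqrt\varepsilon/w$, the effective number of decisions along a path |
| $\kappa$ | $h\Lambda^2$, the ridge parameter |
| $\alpha$ | $\kappa m/\varepsilon^2$, the required local precision |

*Table 1: Scales used in Sections 2 and 3.*

Every $c\in\mathcal C(s,L)$ is $C$-Lipschitz and satisfies
$$|c(z+\eta)+c(z-\eta)-2c(z)|\le C|\eta|^\sigma\qquad\text{for all }z,\eta\in\mathbb R^d.\tag{2}$$

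## 2 Geometric Analysis: Nearly Optimal Paths

A learner with small regret must collect most of its data along nearly optimal paths. In this section we show that these paths are flexible enough to explore with, and few enough to compare. Both facts follow from second differences of the cost functional, a standard device in the study of semiconcavity [9]. Fix $c\in\mathcal C(s,L)$ and $\varepsilon\in[1/K,1]$.

### 2.1 Cheap Perturbations

The endpoints of a path are prescribed, so a sideways displacement must taper near them.

**Definition 2.1.** For a path $\gamma$, let $\lambda=\varepsilon\lfloor|\gamma|/\varepsilon\rfloor$ be its *rounded length*. Let $I=[\varepsilon,\lambda-\varepsilon]$, which is empty if $\lambda<2\varepsilon$. For $u\in[0,\lambda]$ set
$$t(u)=\min\{u,\lambda-u\},\qquad \rho(u)=\tfrac12\min\big\{w,\sqrt{\varepsilon t(u)},\,t(u)\big\},$$
and set $\rho(u)=0$ for $u>\lambda$. For $|\xi|\le1$, the *probe* $\gamma^\xi$ is the curve $u\mapsto\gamma(u)+\rho(u)\xi$.

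A probe has the same endpoints as $\gamma$. Since $|\rho'|\le\frac12$, its speed lies in $[\frac12,\frac32]$. The next two lemmas are proved in Appendix A.

**Lemma 2.2.** *If $|\gamma|\le2L+1$ and $|\xi|\le 1$, then $\operatorname{exc}(\gamma^\xi)\le2\operatorname{exc}(\gamma)+C\varepsilon\Lambda$.*

**Lemma 2.3.** *The length of a path $\gamma$ inside a closed set of diameter $r$ is at most $Lr+\operatorname{exc}(\gamma)$.*

### 2.2 Entropy of Nearly Optimal Paths

**Definition 2.4.** A set of paths is *$\varepsilon$-admissible* if its members have common endpoints, length at most $2L+1$, and excess at most $10\varepsilon\Lambda^2$. For two paths with the same rounded length $\lambda\ge2\varepsilon$, let
$$\mathsf d(\gamma,\tilde\gamma)=\sup_{u\in I}\frac{|\gamma(u)-\tilde\gamma(u)|}{\rho(u)}.$$

We use the following case of the entropy bound of Birman and Solomyak [6].

**(BS)** Let $0<r\le R$. Consider the absolutely continuous functions $f$ from an interval of length $T$ to $\mathbb R^d$ with $\|f\|_\infty\le R$ and $\sqrt T\|f'\|_2\le R$. They can be partitioned into at most $\exp(CR/r)$ sets of diameter at most $r$ in the supremum norm.

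**Theorem 2.5.** *Let $\Gamma$ be an $\varepsilon$-admissible set of paths with a common rounded length $\lambda\ge2\varepsilon$. For every $\delta\in(0,1]$, $\Gamma$ can be partitioned into at most $\exp(Cm\Lambda^2/\delta)$ sets of $\mathsf d$-diameter at most $\delta$.*

*Proof.* Let $\gamma,\tilde\gamma\in\Gamma$ run from $x$ to $y$. On $[0,\lambda]$ put $\eta=\gamma-\tilde\gamma$ and $\bar\gamma=(\gamma+\tilde\gamma)/2$. Then $\eta(0)=0$ and $|\eta(\lambda)|\le2\varepsilon$. The curve $\bar\gamma$ starts at $x$ and ends within distance $\varepsilon$ of $y$.

Both paths have unit speed, so $|\bar\gamma'|=(1-|\eta'|^2/4)^{1/2}\le1-|\eta'|^2/8$. Using $c\ge1$ and then (2),
$$\mathscr D_c(x,y)-L\varepsilon\le\int_0^\lambda c(\bar\gamma)\,du-\tfrac18\|\eta'\|_2^2\le\mathscr D_c(x,y)+10\varepsilon\Lambda^2+C\|\eta\|_\infty^\sigma-\tfrac18\|\eta'\|_2^2 .$$
Hence
$$\|\eta'\|_2\le C\big(\Lambda\sqrt\varepsilon+\|\eta\|_\infty^{\sigma/2}\big).\tag{3}$$

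We first reduce the diameter in the supremum norm to $w$. Consider a subset of $\Gamma$ of diameter at most $r$, where $w<r\le C$. Apply (3) and (BS) to the differences from one fixed member. The subset splits into pieces of diameter at most $r/2$, and the logarithm of the number of pieces is at most
$$C\big(1+\Lambda\sqrt\varepsilon/r+r^{\sigma/2-1}\big)\le Cm\Lambda,$$
because $\sigma\le 2$ and $w^{\sigma/2-1}=m$. The initial diameter is at most $C$, and $w\ge1/K$. After $C\Lambda$ halvings we therefore have at most $\exp(Cm\Lambda^2)$ pieces of diameter at most $w$. Within each piece, (3) gives $\|\eta'\|_2\le C\Lambda\sqrt\varepsilon$.

Next, cover $I$ by $C\Lambda$ intervals, each of which has length at most $\tau$ and satisfies $\tau\le t(u)\le2\tau$, for some $\tau\in[\varepsilon,C]$. On such an interval,
$$|\eta|\le2\varepsilon+\sqrt{2\tau}\,\|\eta'\|_2\le C\Lambda\sqrt{\varepsilon\tau},\qquad \rho\ge\tfrac12\min\{w,\sqrt{\varepsilon\tau}\}.$$
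Apply (BS) there with $R=C\Lambda\sqrt{\varepsilon\tau}$ and $r=\frac\delta2\min\{w,\sqrt{\varepsilon\tau}\}$, so that $R/r\le Cm\Lambda/\delta$. The common refinement over the intervals splits each piece into at most $\exp(Cm\Lambda^2/\delta)$ sets of $\mathsf d$-diameter at most $\delta$. ∎

A path crosses about $1/h$ cubes of side $h$, so counting sequences of cubes would give entropy of order $1/h$. Up to logarithms, Theorem 2.5 replaces this by $m$, which equals $h^{-1/2}$ for $s=1$ and $1$ for $s\ge2$.

## 3 Upper Bounds: Estimation and Elimination

### 3.1 Estimating Path Costs at One Scale

Fix $\varepsilon$ and a list of at most $K$ observed paths. Let $\mu$ be the sum of their arc length measures. We use local polynomial regression, as in [16], and join the local fits continuously. Continuity matters because a path running along the boundary between two cubes could otherwise switch between their noises almost for free.

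For $z\in h\mathbb Z^d$, let
$$\chi_z(x)=\prod_{i=1}^d\big(1-|x_i-z_i|/h\big)_+,\qquad Q_z=z+[-2h,2h]^d .$$
The $\chi_z$ form a partition of unity. Let $\phi_z(x)$ be the vector of monomials of degree at most $q$ in $(x-z)/h$. Define
$$T_z=\mu(Q_z),\qquad A_z=\kappa\,\mathrm{Id}+\int_{Q_z}\phi_z\phi_z^\top d\mu,\qquad \hat\beta_z=A_z^{-1}\sum_{\pi}\int(\mathbf 1_{Q_z}\phi_z)(\pi(u))\,dY_\pi(u),$$
where $\pi$ runs over the list and $Y_\pi$ is the observation along $\pi$. The estimated cost of a path $\gamma$ is
$$\widehat C(\gamma)=\int_I\hat c(\gamma(u))\,du,\qquad \hat c=\sum_z\chi_z\,\phi_z^\top\hat\beta_z,$$
with $I$ as in Definition 2.1. Finally, define the *uncertainty*
$$U=\sum_z\big(\alpha+T_z/\Lambda^2\big)\,v_z,\qquad v_z=\mathbf 1_{Q_z}\,\phi_z^\top A_z^{-1}\phi_z .\tag{4}$$
It depends on the paths in the list, but not on the observations made along them.

Fix a finite subset $\Xi$ of the unit ball which contains $0$, and on which no nonzero polynomial of degree at most $q$ vanishes identically. By equivalence of norms, every polynomial $P$ of degree at most $q$, with values in a Euclidean space of fixed dimension, satisfies
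$$\sup_{|\xi|\le1}\big(|P(\xi)|^2+|\nabla P(\xi)|^2\big)\le C\sum_{\xi\in\Xi}|P(\xi)|^2.\tag{5}$$

**Proposition 3.1.** *Suppose the paths in the list are deterministic. Let $\Gamma$ be a deterministic, finite, $\varepsilon$-admissible set such that $U[\gamma^\xi]\le1$ for all $\gamma\in\Gamma$ and $\xi\in\Xi$. Then, with probability at least $1-K^{-3}$,*
$$\max_{\gamma\in\Gamma}|\widehat C(\gamma)-c[\gamma]|\le C\varepsilon\Lambda .$$

*Proof.* Let $\phi_z^\top\beta_z$ be the Taylor polynomial of $c$ at $z$. Then $|\beta_z|\le C$, and the remainder $r_z=c-\phi_z^\top\beta_z$ is bounded by $Ch^s=C\varepsilon$ on $Q_z$. We have
$$\hat\beta_z-\beta_z=A_z^{-1}\Big(-\kappa\beta_z+\int_{Q_z}\phi_zr_z\,d\mu+S_z\Big).$$
The $S_z$ are jointly Gaussian and centered, with $\operatorname{Cov}(S_z)\preceq A_z$. They are uncorrelated when their cubes are disjoint.

*Bias.* By the Cauchy–Schwarz inequality,
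$$|\mathbb E\hat c-c|\le C\varepsilon+C\sum_z\chi_z\big(\sqrt{\kappa v_z}+\varepsilon\sqrt{T_zv_z}\big).$$
Since $\kappa\le\alpha\varepsilon^2$, we have $\sqrt{\kappa v_z}\le\varepsilon(1+\alpha v_z)$. Also $\sqrt{T_zv_z}\le\Lambda(1+T_zv_z/\Lambda^2)$. Thus $|\mathbb E\hat c-c|\le C\varepsilon\Lambda(1+U)$. The part of $\gamma$ outside $I$ has length at most $3\varepsilon$, and $U[\gamma]\le1$ because $0\in\Xi$. It follows that $|\mathbb E\widehat C(\gamma)-c[\gamma]|\le C\varepsilon\Lambda$.

*Noise.* Put $F_z=\chi_zA_z^{-1/2}\phi_z$ and
$$Z(\gamma)=\widehat C(\gamma)-\mathbb E\widehat C(\gamma)=\sum_z\Big\langle\int_IF_z(\gamma(u))\,du,\ A_z^{-1/2}S_z\Big\rangle .$$
Each cube meets at most $9^d$ cubes, so for deterministic vectors $b_z$,
$$\operatorname{Var}\Big[\sum_z\langle b_z,A_z^{-1/2}S_z\rangle\Big]\le C\sum_z|b_z|^2.\tag{6}$$

If $\lambda<2\varepsilon$, then $Z(\gamma)=0$. Otherwise let $\gamma,\tilde\gamma\in\Gamma$ have the same rounded length, and set
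$$\delta=\min\{1,\mathsf d(\gamma,\tilde\gamma)\},\qquad V_z(\gamma,u)=\sum_{\xi\in\Xi}v_z(\gamma^\xi(u)).$$
We claim that for $u\in I$,
$$|F_z(\gamma(u))-F_z(\tilde\gamma(u))|^2\le C\delta^2\big(V_z(\gamma,u)+V_z(\tilde\gamma,u)\big).\tag{7}$$
For $\delta=1$ this follows from $|F_z|^2\le v_z$. For $\delta<1$, both points lie in the ball with center $\gamma(u)$ and radius $\rho(u)\le h/2$. If this ball misses the support of $\chi_z$, the left side vanishes. If not, the ball lies in $Q_z$. We then apply (5) to $P(\xi)=A_z^{-1/2}\phi_z(\gamma^\xi(u))$ and use that $\xi\mapsto\chi_z(\gamma^\xi(u))$ is $C$-Lipschitz. This proves (7).

By Lemma 2.3 and $\varepsilon\le h$, each of the two paths has length at most $C\kappa$ in $Q_z$. Moreover, probes have speed at least $\frac12$, so
$$\sum_z\int_IV_z(\gamma,u)\,du\le\frac2\alpha\sum_{\xi\in\Xi}U[\gamma^\xi]\le \frac C\alpha .$$
Combining these facts with (6), (7) and the Cauchy–Schwarz inequality gives
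$$\operatorname{Var}[Z(\gamma)-Z(\tilde\gamma)]\le C\delta^2\kappa/\alpha=C\delta^2\varepsilon^2/m .$$
In the same way, $\operatorname{Var}[Z(\gamma)]\le C\varepsilon^2/m$.

By Dudley's entropy integral [7] and Theorem 2.5, the expected maximum of $|Z|$ over the paths with a given rounded length is at most
$$\frac{C\varepsilon}{\sqrt m}\Big(1+\int_0^1\sqrt{m\Lambda^2/\delta}\;d\delta\Big)\le C\varepsilon\Lambda .$$
By Gaussian concentration [7], this maximum exceeds its mean by $C\varepsilon\sqrt\Lambda$ with probability at most $K^{-5}$. A union bound over the at most $CK$ rounded lengths completes the proof. ∎

### 3.2 Layered Elimination

Proposition 3.1 requires sampling locations that are independent of the noise. We arrange this with the layering method of Auer [4]; see also [10].

For each task, choose a finite ordered set $\Gamma_0$ of paths of length at most $2L+1$ which, for every $c\in\mathcal C(s,L)$, contains a path of excess at most $1/K$. Such a set exists for two reasons. Paths of excess at most $1$ have length at most $2L+1$, so they stay in a fixed ball. On that ball $\mathcal C(s,L)$ is totally bounded in the supremum norm, so it suffices to take a nearly optimal path for each member of a fine finite net.

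The learner has layers $j=0,\dots,J=\lfloor\log_2K\rfloor$. Layer $j$ works at accuracy $\varepsilon_j=2^{-j}$. It keeps its own list, initially empty, which defines $\widehat C_j$ and $U_j$. Each episode starts from the set $\Gamma_0$ of its task and proceeds through $j=0,1,\dots,J$ as follows, with probes formed at accuracy $\varepsilon_j$.

1. If $U_j[\gamma^\xi]>1$ for some $\gamma\in\Gamma_j$ and $\xi\in\Xi$, play the first such probe, add it to the list of layer $j$, and end the episode.
2. Otherwise pass to the next layer with
$$\Gamma_{j+1}=\Big\{\gamma\in\Gamma_j:\ \widehat C_j(\gamma)\le\min_{\Gamma_j}\widehat C_j+2\varepsilon_j\Lambda^2\Big\}.$$

If every layer is passed, the learner plays the first path of $\Gamma_{J+1}$ and discards the observation.

**Theorem 3.2.** *For every $c\in\mathcal C(s,L)$ and every task sequence, this learner satisfies*
$$\mathbb E[R_K]\le CK^{\frac{D+1}{D+2}}\Lambda^5 .$$

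*Proof.* We first show that elimination is correct with high probability. Take independent Brownian motions $W^{k,j}$, and use $W^{k,j}$ as the noise of episode $k$ if that episode is filed in layer $j$. The layer is chosen before the noise is seen, so this does not change the law of the process.

Let $\mathcal F_j$ be generated by all $W^{k,i}$ with $i<j$. Step 1 of layer $j$ does not use the observations of layer $j$. By induction on $k$, the following are therefore $\mathcal F_j$-measurable: whether episode $k$ reaches layer $j$, its set $\Gamma_j$, and the paths filed in layer $j$.

We may thus apply Proposition 3.1 conditionally on $\mathcal F_j$. A union bound over $k$ and $j$ gives an event $\mathcal E$ of probability at least $1-1/K$ with the following property. Whenever Step 2 is executed with an $\varepsilon_j$-admissible set $\Gamma_j$, we have $|\widehat C_j(\gamma)-c[\gamma]|\le\varepsilon_j\Lambda^2$ on $\Gamma_j$.

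The set $\Gamma_0$ is $\varepsilon_0$-admissible for large $K$. On $\mathcal E$, induction on $j$ shows that the best path of $\Gamma_0$ is never removed, and that paths in $\Gamma_{j+1}$ have excess at most
$$4\varepsilon_j\Lambda^2+1/K\le10\varepsilon_{j+1}\Lambda^2 .$$
By Lemma 2.2, a path filed in layer $j$ then has excess at most $C\varepsilon_j\Lambda^2$.

We next bound the final number $n_j$ of paths in layer $j$ on $\mathcal E$, using the elliptical potential argument [1]. All scales now refer to $\varepsilon_j$. Adding a path to the list increases $A_z$ by a positive semidefinite matrix $B_z$, and Step 1 requires
$$1<\sum_z\big(\alpha+T_z/\Lambda^2\big)\operatorname{tr}(A_z^{-1}B_z).\tag{8}$$
Lemma 2.3 gives $\operatorname{tr}B_z\le C\kappa$, so $\operatorname{tr}(A_z^{-1}B_z)\le C$. Consequently
$$\operatorname{tr}(A_z^{-1}B_z)\le C\log\big(1+\operatorname{tr}(A_z^{-1}B_z)\big)\le C\log\frac{\det(A_z+B_z)}{\det A_z}.$$
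For each $z$ the right side telescopes to at most $C\Lambda$.

Let $\mathcal Z_j$ index the cubes $Q_z$ met by the final list. At all times $\sum_zT_z\le Cn_j$, and each $T_z$ is nondecreasing. Summing (8) over the list therefore gives $n_j\le C\Lambda\alpha|\mathcal Z_j|+Cn_j/\Lambda$. For large $K$ we conclude that
$$n_j\le C\Lambda^3\varepsilon_j^{-2}\,mh\,|\mathcal Z_j|.\tag{9}$$
All played paths lie in a fixed ball, so $|\mathcal Z_j|\le Ch^{-d}$ and $n_j\le C\Lambda^3\varepsilon_j^{-2-D}$.

Set $\varepsilon_*=K^{-1/(D+2)}$. An episode that is not filed, or is filed in a layer with $\varepsilon_j\le\varepsilon_*$, has excess at most $C\varepsilon_*\Lambda^2$. Hence on $\mathcal E$,
$$R_K\le CK\varepsilon_*\Lambda^2+C\Lambda^5\sum_{j:\,\varepsilon_j>\varepsilon_*}\varepsilon_j^{-1-D}\le CK^{\frac{D+1}{D+2}}\Lambda^5 .$$
Off $\mathcal E$ the regret is at most $CK$, which contributes at most $C$ to the expectation. ∎

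The bound (9) counts only the cubes reached by nearly optimal paths. The learner therefore adapts to easier instances.

**Corollary 3.3.** *Suppose all tasks are equal. Suppose also that there are a path $\gamma^\circ$ and a constant $G$ such that every path for this task with excess $E\le1$ lies within distance $G\sqrt E$ of the image of $\gamma^\circ$. Then*
$$\mathbb E[R_K]\le CK^{\frac{D'+1}{D'+2}}\Lambda^{d+5},\qquad D'=d\Big(\frac1s-\frac12\Big)_+,$$
*where $C$ also depends on $G$ and $|\gamma^\circ|$. In particular, $\mathbb E[R_K]\le C\sqrt K\Lambda^{d+5}$ for $s\ge2$.*

*Proof.* On $\mathcal E$, the paths of layer $j$ lie within distance $C\Lambda\sqrt{\varepsilon_j}\le C\Lambda mh$ of $\gamma^\circ$. Since $mh\le1$, this gives $|\mathcal Z_j|\le C\Lambda^dm^{d-1}/h$. By (9), $n_j\le C\Lambda^{d+3}\varepsilon_j^{-2-D'}$. We conclude as in Theorem 3.2, with $D'$ in place of $D$. ∎

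## 4 Lower Bounds: Lenses and Highways

Fix a learner and a task sequence, and let $\mathbb P_c$ be the law of the interaction under the cost $c$. The Cameron–Martin formula and the chain rule give
$$\operatorname{KL}(\mathbb P_c\,\|\,\mathbb P_{c'})=\tfrac12\,\mathbb E_c\sum_k(c-c')^2[\gamma_k].\tag{10}$$
We may assume that $\mathbb E_c[R_K]\le K$ for every $c\in\mathcal C(s,L)$, since otherwise the bounds below are immediate. As $c\ge1$ and $\mathscr D_c\le2L$ on the unit ball,
$$\mathbb E_c\sum_k|\gamma_k|\le(2L+1)K.\tag{11}$$
We use the testing and Assouad reductions in their usual form [23]. Fix a smooth $\psi:\mathbb R^d\to[0,1]$, supported in the unit ball, with $\psi(0)=1$.

### 4.1 A Single Task

Maxwell's fish-eye lens has a $(d-1)$-parameter family of shortest paths between two points. These paths serve as the arms of a bandit.

**Theorem 4.1.** *If $L\ge L_0(d,s)$, then $\mathcal R_K\ge C^{-1}K^{\frac{s+d-1}{2s+d-1}}$. This holds even if all tasks are equal.*

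*Proof.* Choose a smooth $c_0$, constant outside a compact set, such that $c_0(z)\ge\max\{2,\,8/(1+|z|^2)\}$ with equality on the unit ball. Let the task be a pair of antipodal points $x,y$ of the unit sphere.

Under stereographic projection, $8|dz|/(1+|z|^2)$ is four times the length element of the round sphere $\mathbb S^d$. The unit ball becomes a hemisphere, and $x,y$ remain antipodal. Let $(\vartheta,\omega)\in(0,\pi)\times\mathbb S^{d-1}$ be polar coordinates about $x$. Every path from $x$ to $y$ costs at least $4\pi$. For $\omega$ in an open hemisphere, the meridian with direction $\omega$ lies in the unit ball and costs exactly $4\pi$.

For small $b>0$, choose $N\ge C^{-1}b^{1-d}$ directions $\omega_i$ in a fixed compact cap of that hemisphere, at mutual distance at least $3b$. Let $g$ be a fixed nonzero smooth function with values in $[0,1]$ and support in $[\pi/4,3\pi/4]$. Put
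$$f_i=g(\vartheta)\,\psi\big((\omega-\omega_i)/b\big),\qquad c_i=c_0-b^sf_i .$$
The $f_i$ have disjoint supports in a fixed compact set on which the coordinates are smooth. Hence $c_0,\dots,c_N\in\mathcal C(s,L)$ if $L_0$ is large enough.

The integral of $f_i$ along the $i$th meridian is at least a constant $c_*>0$. Under $c_i$, every path therefore has excess at least $b^s(c_*-f_i[\gamma])$.

Let $T_i=\sum_kf_i[\gamma_k]$. By (11), some $i$ has $\mathbb E_{c_0}T_i\le CK/N$. By (10), $\operatorname{KL}(\mathbb P_{c_0}\|\mathbb P_{c_i})\le CKb^{2s+d-1}$. Take $b$ to be a small multiple of $K^{-1/(2s+d-1)}$, so that this divergence is at most $1/8$. The inequalities of Markov and Pinsker give $\mathbb P_{c_i}[T_i\le c_*K/2]\ge1/2$. On this event $R_K\ge c_*b^sK/2$, and regret is always nonnegative. ∎

For $s\ge2$ this matches Theorem 3.2 up to logarithms. For $s<2$ it misses the factor $m$, because the learner makes only one decision per episode.

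### 4.2 Many Tasks

Let $1\le s<2$. We now force many decisions per episode by building highways with two lanes, where the cheaper lane changes from stage to stage.

Parallel highways do not suffice. At accuracy $\varepsilon$, a path can move sideways by $\sqrt\varepsilon$, so many nearby tasks could share one highway that has already been learned. We therefore place parallel highways farther apart than this, and fill the remaining space with highways in other directions.

For a constant $B$ to be chosen later, set
$$b=K^{-\frac{2}{2d+3s}}\Lambda^{-B},\qquad a=\frac{b^s}{\Lambda^2},\qquad \ell=\frac{\Lambda b}{\sqrt a},\qquad r=\Lambda^2b,\qquad \Delta=\Lambda^4\sqrt a .$$
Here $b$ is the width of a lane, $a$ its discount, $\ell$ the length of a stage, $r$ a safety radius, and $\Delta$ the spacing of parallel highways. Since $s<2$, both $\ell$ and $r/\Delta=\ell/\Lambda^3$ tend to zero polynomially in $K$.

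Let
$$\mathcal V=\Delta\cdot\big\{1,\dots,\lfloor\Delta/(r\Lambda^5)\rfloor\big\}^{d-1}$$
be the set of slopes. Because $s\ge1$, every $v\in\mathcal V$ has $|v|\le\sqrt d\,b^{s-1}/\Lambda\le\frac14$. Given shifts $\zeta_v\in[0,\Delta)^{d-1}$, consider the lines
$$\{(t,p+tv):t\in\mathbb R\},\qquad p\in\zeta_v+\Delta\mathbb Z^{d-1}.$$
Let $e_v=(1,v)/|(1,v)|$ be their direction. Let $\mathcal T_v(R)$ be the set of points within distance $R$ of one of the lines of slope $v$. Distinct lines of the same slope are at least $\Delta/2$ apart. The following lemma is proved in Appendix B.

**Lemma 4.2.** *The shifts can be chosen so that, for every $z$ with $|z|\le4$:*

*(i) $z$ belongs to at most $\Lambda$ of the sets $\mathcal T_v(3r)$;*

*(ii) for every $v\in\mathcal V$, $\displaystyle\sum_{v'\ne v}\int_0^\ell\mathbf 1_{\mathcal T_{v'}(3r)}(z+ue_v)\,du\le\ell/\Lambda$.*

Fix such shifts. A *highway* is the segment $|t|\le\frac12$ of a line with $|p|\le\frac14$. Its endpoints lie in the unit ball, and its length is in $[1,2]$. The number $N$ of highways satisfies
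$$C^{-1}(\Lambda^7b)^{1-d}\le N\le K .$$
Task $i$ is to travel from the first endpoint $x_i$ of highway $i$ to its second endpoint $y_i$.

Let $e_i$ be the direction of highway $i$, and fix a unit vector $n_i\perp e_i$. Write points as $x_i+te_i+z'$ with $z'\perp e_i$. Fix a smooth $g:\mathbb R\to[0,1]$, supported in $[\frac14,1]$, with $\int g=\frac12$. Let $H=\lfloor1/\ell\rfloor-1$. For $0\le j<H$ and $\theta\in\{\pm1\}^{N\times H}$, define
$$f_{ij}^{\pm}=g(t/\ell-j)\,\psi\big((z'\mp2bn_i)/b\big),\qquad c_\theta=2-a\sum_{i,j}f_{ij}^{\theta_{ij}} .$$

The functions $f_{ij}^\pm$ belonging to one slope $v$ have disjoint supports in $\mathcal T_v(r)$. By Lemma 4.2(i), every point lies in at most $\Lambda$ supports. Since $\ell\ge b$, the derivatives of order $k\le2$ of $c_\theta-2$ are bounded by $C\Lambda ab^{-k}=Cb^{s-k}/\Lambda$. By interpolation, $c_\theta\in\mathcal C(s,L)$ for $L\ge2$ and large $K$.

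For a path $\gamma$, let $X_{ij}(\gamma)$ be the number $(f_{ij}^+[\gamma]-f_{ij}^-[\gamma])/\ell$, truncated to $[-1,1]$. It records the lane that $\gamma$ prefers, and it does not depend on $\theta$. The next lemma, also proved in Appendix B, shows that small excess requires correct preferences.

**Lemma 4.3.** *Under $c_\theta$, every path $\gamma$ for task $i$ satisfies*
$$\operatorname{exc}(\gamma)\ge\frac a5-\frac{a\ell}2\sum_j\theta_{ij}X_{ij}(\gamma).$$

**Theorem 4.4.** *If $1\le s<2$ and $L\ge2$, then $\mathcal R_K\ge K^{\frac{2d+s}{2d+3s}}\Lambda^{-C}$.*

*Proof.* Present the $N$ tasks cyclically, so that each occurs at most $2K/N$ times. Draw $\theta$ uniformly. Let $\theta^{ij}$ denote $\theta$ with coordinate $(i,j)$ flipped. Let $p_{ij}$ be the average over $\theta$ of the total variation distance between $\mathbb P_{c_\theta}$ and $\mathbb P_{c_{\theta^{ij}}}$. Pairing $\theta$ with $\theta^{ij}$ shows that $\mathbb E[\theta_{ij}X_{ij}(\gamma_k)]\le p_{ij}$ for every $k$.

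We have $\sum_{i,j}(f_{ij}^+-f_{ij}^-)^2\le\Lambda$ pointwise. Pinsker's inequality, Jensen's inequality, (10) and (11) then give $\sum_{i,j}p_{ij}^2\le Ca^2\Lambda K$. The mean $\bar p$ of the $p_{ij}$ thus satisfies
$$\bar p^{\,2}\le\frac{Ca^2\Lambda K}{NH}\le\Lambda^{C}Kb^{\,d+3s/2}=\Lambda^{C-B(d+3s/2)},$$
where $C$ does not depend on $B$. Choose $B$ so that $\bar p\le1/10$ for large $K$. By Lemma 4.3 and $H\ell\le1$,
$$\mathbb E[R_K]\ge\frac{Ka}5-\frac{a\ell}2\cdot\frac{2K}N\cdot NH\bar p\ge\frac{Ka}{10}.$$
Some $\theta$ attains at least this average, and $Ka=K^{\frac{2d+s}{2d+3s}}\Lambda^{-Bs-2}$. ∎

Theorems 3.2, 4.1 and 4.4 together prove (1). The Lipschitz case is exactly the limit of this construction: at $s=1$ the highways use all available directions, up to logarithmic factors.

## 5 Conclusion and Future Work

We have determined the minimax regret of online shortest path learning in $\mathbb R^d$, up to logarithms, for all $d\ge2$ and $s\ge1$. Relative to a bandit over the same space, the problem is easier by half a dimension for Lipschitz costs and by a full dimension for $s\ge2$. The gain comes from the strict convexity of Euclidean length, which limits how often a nearly optimal path can change course.

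Several questions remain. Our learner enumerates a very large set of paths, and we do not give a polynomial-time implementation. Its analysis also requires the tasks to be fixed in advance.

For $s<2$, the lower bound uses many tasks. With a single task, the minimax regret lies between the bounds of Theorems 4.1 and 3.2, and we do not know its exponent. The range $s<1$ is also open, since there are then too few directions to fill space with highways.

Finally, it would be interesting to treat costs that depend on the direction of travel, and feedback that reveals only the total cost of each episode.

## A Proofs for Section 2

*Proof of Lemma 2.2.* Let $c_\pm=c(\gamma\pm\rho\xi)$ and $\nu_\pm=|\gamma'\pm\rho'\xi|$. Then
$$c_+\nu_++c_-\nu_-=\tfrac12(c_++c_-)(\nu_++\nu_-)+\tfrac12(c_+-c_-)(\nu_+-\nu_-).$$
By (2), $c_++c_-\le2c(\gamma)+C\rho^\sigma$. The parallelogram law gives $\nu_++\nu_-\le2(1+\rho'^2)^{1/2}\le2+\rho'^2$. The last product in the display is at most $C\rho|\rho'|\le C(\rho^\sigma+\rho'^2)$. Integrating,
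$$c[\gamma^\xi]+c[\gamma^{-\xi}]\le2c[\gamma]+C\int(\rho^\sigma+\rho'^2)\,du .$$
We have $\rho^\sigma\le\varepsilon$ and $\rho'^2\le\min\{1,\varepsilon/t(u)\}$ on $[0,\lambda]$, so the integral is at most $C\varepsilon\Lambda$. The result follows because $\operatorname{exc}(\gamma^{-\xi})\ge0$. ∎

*Proof of Lemma 2.3.* Replace the part of $\gamma$ between its first and last visits to the set by a straight segment, which costs at most $Lr$. The new path has nonnegative excess, so the replaced part costs at most $Lr+\operatorname{exc}(\gamma)$. Its length is at most its cost, since $c\ge1$. ∎

## B Proofs for Section 4

*Proof of Lemma 4.2.* Choose the shifts independently and uniformly. It suffices to prove (i) and (ii), with $4r$ in place of $3r$, for $z$ in an $r$-net of the ball. The net and $\mathcal V$ have size polynomial in $K$.

A point $(t,y)\in\mathbb R\times\mathbb R^{d-1}$ lies in $\mathcal T_v(4r)$ only if $y-tv$ is within distance $8r$ of $\zeta_v+\Delta\mathbb Z^{d-1}$. This has probability at most $(16r/\Delta)^{d-1}$. By the definition of $\mathcal V$, the count in (i) has mean at most $C\Lambda^{-5}$, and the sum in (ii) has mean at most $C\ell\Lambda^{-5}$.

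We next bound each term in (ii). As $(t,y)$ moves in direction $e_v$ at unit speed, the point $y-tv'$ moves along a line at a speed $\nu\ge\Delta/2$. In time $\ell$ it meets at most $C(1+\nu\ell/\Delta)$ of the balls of radius $8r$ about the lattice points. It spends time at most $16r/\nu$ in each. Each term is therefore at most $Cr/\Delta=C\ell/\Lambda^3$.

By the Chernoff bound, a sum of independent variables in $[0,M]$ with mean $\mu$ exceeds $\tau>\mu$ with probability at most $(e\mu/\tau)^{\tau/M}$. Thus (i) fails at a given point with probability at most $(C\Lambda^{-6})^{\Lambda}$. Likewise, (ii) fails for a given point and slope with probability at most $(C\Lambda^{-4})^{\Lambda^2/C}$. Both bounds decay faster than every power of $K$, so a union bound completes the proof. ∎

*Proof of Lemma 4.3.* Write $x=x_i$, $y=y_i$ and $e=e_i$. Terms $o(a)$ are uniform in $i$, $\theta$ and $\gamma$.

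*A comparison path.* Follow the center $z'=2b\theta_{ij}n_i$ of the cheaper lane during the last three quarters of each stage $j$. Join these pieces to one another, and to $x$ and $y$, by straight segments. Each connecting segment advances at least $\ell/4$ along the highway and moves at most $4b$ sideways. The total length is thus at most $|y-x|+Cb^2/\ell^2=|y-x|+Ca/\Lambda^2$. The discount collected is at least $aH\ell/2$. Therefore
$$\mathscr D_{c_\theta}(x,y)\le2|y-x|-a/2+o(a).\tag{12}$$

*Long paths.* For an arbitrary path $\gamma$ from $x$ to $y$, define its *defect*
$$\delta=|\gamma|-|y-x|=\int\big(1-\langle\gamma',e\rangle\big)\,du=\tfrac12\int|\gamma'-e|^2\,du .$$
The defect of a subarc is the same integral taken over that subarc. If $\delta>a\Lambda^2$, then $c_\theta\ge2-a\Lambda$ and (12) give
$$\operatorname{exc}(\gamma)\ge2\delta-a\Lambda(2+\delta)\ge a .$$
The claimed lower bound is at most $a/5+a/2$, so it holds in this case.

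Assume from now on that $\delta\le a\Lambda^2$. By the Cauchy–Schwarz inequality, $|\gamma(u)-x-ue|\le C\Lambda\sqrt a=o(\Delta)$. Hence $\gamma$ stays in the ball of radius $4$ and misses the lanes of all other highways parallel to highway $i$.

*Discount from other slopes.* Cut $\gamma$ into arcs of length $\ell$, the last possibly shorter. Consider an arc with initial point $z$ and defect at most $a\Lambda^2\ell$. At arc length $u$ it is within distance $\sqrt{2a\Lambda^2\ell^2}=\sqrt2\,r$ of $z+ue$. By Lemma 4.2(ii), it collects a discount of at most $a\ell/\Lambda$ from highways of other slopes.

At most $\delta/(a\Lambda^2\ell)$ arcs have larger defect, and each of them collects at most $a\Lambda\ell$. The total discount from other highways is therefore at most
$$Ca/\Lambda+\delta/\Lambda.\tag{13}$$

*Discount from highway $i$.* Put $t(u)=\langle\gamma(u)-x,e\rangle$ and $\tau_j^\pm=f_{ij}^\pm[\gamma]$, and let
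$$\delta_j=\int g\big(t(u)/\ell-j\big)\big(1-t'(u)\big)\,du .$$
Then $\delta_j\ge0$ and $\sum_j\delta_j\le\delta$. Since $t$ runs from $0$ to $|y-x|\ge1$, we have $\int g(t/\ell-j)\,t'\,du=\ell/2$. The two lanes are disjoint, so
$$\tau_j^++\tau_j^-\le\ell/2+\delta_j .$$
In particular $|\tau_j^+-\tau_j^--\ell X_{ij}(\gamma)|\le\delta_j$. Thus
$$\tau_j^{\theta_{ij}}=\tfrac12(\tau_j^++\tau_j^-)+\tfrac12\theta_{ij}(\tau_j^+-\tau_j^-)\le\frac\ell4+\delta_j+\frac\ell2\,\theta_{ij}X_{ij}(\gamma).\tag{14}$$

Summing (14) over $j$ and combining it with (12) and (13), we obtain
$$\operatorname{exc}(\gamma)\ge\Big(2-a-\frac1\Lambda\Big)\delta+\frac a4-o(a)-\frac{a\ell}2\sum_j\theta_{ij}X_{ij}(\gamma),$$
which proves the lemma for large $K$. ∎
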